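# How Far Conditional Computation Can Go for a Gaussian Perceptron: A Threshold at Half the FLOPs

Claude

*Autonomous unpublished manuscript*

## Abstract

An ordinary perceptron with $n$ inputs spends $2n$ floating point operations (FLOPs). We ask how accurately a conditional scheme can reproduce its decision while saving a fixed fraction $\epsilon$ of them on average. Weights and inputs are independent standard Gaussians, arithmetic is exact, and each arithmetic operation or comparison with a constant costs one FLOP. As $n\to\infty$, there is a threshold at $\epsilon=1/2$, above which the error stays bounded away from zero. Below it, the best error of a scheme that multiplies only by constants is $\exp(-\Theta(n^2))$, and we find the asymptotic coefficient of $n^2$ as $\epsilon\to0$. Although the local field is linear in the input, multiplying and dividing intermediate values helps: the best error becomes $\exp(-n^{\Theta(1/\epsilon)})$. The lower bounds hold for schemes of any size and depth, and they imply that zero error requires $(2-o(1))n$ FLOPs even on average.

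## 1. Introduction

Conditional computation lets a neural network decide, input by input, how much work to do. Early exits [16] and mixtures of experts [15] are the standard examples, and early stopping of a linear predictor appears in [14]. Koyuncu [10] introduced the conditional perceptron, which evaluates a pruned local field and completes the sum only when that field is weak. He showed that it saves a fraction $\epsilon$ of the FLOPs with excess generalization error at most $(\epsilon/q)^A$. Here $q$ is the pruning rate, and $A$ depends on $q$ and on the quality of the student. The latest result we know of [11] has the form $(2\epsilon/q)^A$ and is presented as an achievability bound only. Neither bound decreases with the dimension $n$.

We determine how far these bounds can be improved under the same FLOP count. For every $\epsilon<1/2$, the error can be reduced to $\exp(-\Theta(n^2))$, and no conditional ReLU or threshold network does better. For $\epsilon>1/2$, a constant error is unavoidable. If intermediate values may be multiplied and divided, the optimal error for $\epsilon<1/2$ becomes $\exp(-n^{\Theta(1/\epsilon)})$. Nonlinear operations therefore help in evaluating a linear classifier.

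Several ingredients are known. Weight sharing, and the multiplications it saves, appear in [7, 8]. Approximate matrix-vector products with few operations are studied in [13]. A cheap sign estimate backed by an exact computation is the arithmetic filter of computational geometry [5]. Our use of a large auxiliary constant is in the spirit of approximate bilinear algorithms [3]. Lower bounds by counting parameters are classical [4], and we use Ben-Or's method [2] of introducing one unknown for each intermediate value.

The classical lower bounds for computation trees [2, 4, 6] concern the worst-case cost of algorithms that must succeed on every input. They do not apply here, because a conditional scheme can send all inputs near the decision boundary to an exact routine at negligible average cost. The main work of this paper is to prove lower bounds on the paths that typical inputs follow.

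Section 2 defines the schemes. Section 3 treats linear schemes and the threshold, and Section 4 treats products and divisions. Section 5 transfers the results to generalization error. All proofs are in the appendices.

## 2. Conditional Schemes

Let $\mathbf W,\mathbf X\sim N(\mathbf 0,\mathbf I_n)$ be independent weight and input vectors. The direction of $\mathbf W$ is then uniform on the sphere, as in [10]. Let $\sigma(v)=1$ for $v\ge0$ and $\sigma(v)=-1$ otherwise. The decision to be reproduced is $\sigma(\mathbf W^T\mathbf X)$.

A *scheme* is a finite rooted tree with three kinds of vertices.

- An *arithmetic step* adds, subtracts, multiplies or divides two operands. An operand is an input $x_i$, a real constant, or the result of an earlier step on the path. Division by the zero function is not allowed.
- A *comparison* compares an operand, or its absolute value, with a constant, and branches two ways.
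- A *leaf* outputs $+1$ or $-1$.

Each arithmetic step and each comparison costs one FLOP. The tree and its constants may depend on $\mathbf W$ in any measurable way, and its size is unrestricted. We write $Y$ for the output and $\mu$ for the number of FLOPs spent on $\mathbf X$. This is the accounting of [10], in which the ordinary perceptron has $\mu=2n$.

A scheme is *linear* if it has no divisions and each of its products has a constant factor. Linear schemes include the conditional perceptron. Since a ReLU or threshold activation is one comparison, they also include networks of such units with early exits or hard routing, as modeled in [9]. General schemes also allow multiplicative gates and normalization by division.

For $0<\epsilon<1$, define

$$\delta_n(\epsilon)\triangleq\inf\Big\{\mathrm P\big(Y\ne\sigma(\mathbf W^T\mathbf X)\big):\ \mathrm E\mu\le(1-\epsilon)2n\Big\},\tag{1}$$

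where the infimum is over all schemes. Let $\delta_n^{\rm lin}(\epsilon)\ge\delta_n(\epsilon)$ be the infimum over linear schemes. Throughout, $\epsilon$ is fixed as $n\to\infty$.

## 3. Linear Schemes and the Threshold

**Theorem 1** *Let $\kappa\triangleq3\Gamma(5/6)^3/(4\pi^{5/2})\approx0.0617$. For every $0<\epsilon<1/2$, there is a constant $c(\epsilon)>0$ such that*

$$c(\epsilon)\le\liminf_{n\to\infty}\frac{-\log\delta^{\rm lin}_n(\epsilon)}{n^2}\le\limsup_{n\to\infty}\frac{-\log\delta^{\rm lin}_n(\epsilon)}{n^2}\le\frac{\kappa}{\epsilon^3}.\tag{2}$$

*One can choose $c(\epsilon)$ so that $\epsilon^3c(\epsilon)\to\kappa$ as $\epsilon\to0$.*

**Theorem 2** *For every $1/2<\epsilon<1$, we have $\liminf_{n\to\infty}\delta_n(\epsilon)>0$.*

The improvement over pruning has a simple source. Pruning a fixed fraction of the weights turns the weight vector by a constant angle [10, Corollary 2]. Giving two weights the same magnitude also saves a FLOP, since $ax_i\pm ax_j=a(x_i\pm x_j)$. Neighboring magnitudes are typically about $1/n$ apart, so a fixed fraction of them can be merged while turning the vector by only $O(1/n)$. An early exit then errs only on a Gaussian deviation of order $n$.

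The scheme that attains $\kappa$ works differently. It first computes a coarse field with $o(n)$ multiplications. It then spends comparisons on checking that certain partial sums are not unusually large. The stronger the coarse field, the fewer checks it makes. Comparisons can thus take the place of multiplications, and the lower bound has to account for both.

## 4. Schemes with Products and Divisions

Write $a_i\triangleq|w_i|$ and $y_i\triangleq\sigma(w_i)x_i$, so that the local field is $\sum_ia_iy_i$. The signs cost nothing, because they can be absorbed into subtractions and constants. Weight sharing exploits the coincidence $a_1=a_2$. Suppose instead that $a_1a_2=a_3a_4$. As $H\to\infty$,

$$a_4\left[\frac{(H/a_1+y_1)(H/a_2+y_2)}{H/a_3-y_3}+y_4\right]-H\;\longrightarrow\;\sum_{i=1}^4a_iy_i.\tag{3}$$

Expressions of this kind can be chained at a cost of seven FLOPs for every four inputs. Since there are many more products than weights, coincidences between products hold far more precisely than coincidences between weights. Longer products give higher precision and smaller savings. The next theorem shows that this tradeoff is optimal up to a constant factor in the exponent of $n$.

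**Theorem 3** *Let $0<\epsilon<1/2$. For all sufficiently large $n$,*

$$\delta_n(\epsilon)\ge\exp\big(-n^{4/\epsilon}\big).\tag{4}$$

*If $h$ is a positive integer with $\epsilon<1/(4h)$, then there is a constant $c>0$ such that, for all sufficiently large $n$,*

$$\delta_n(\epsilon)\le\exp\big(-c\,n^{2h}/\log^2n\big).\tag{5}$$

Together with Theorem 1, this places every limit point of $\log\log(1/\delta_n(\epsilon))/\log n$ between $\max\{2,\frac1{2\epsilon}-2\}$ and $4/\epsilon$. For $\epsilon<1/8$, general schemes achieve error $\exp(-n^{4-o(1)})$, which is out of reach for linear ones. The construction behind (5) works for every nonzero weight vector.

Since (4) holds for arbitrarily small $\epsilon$, we also obtain the following.

**Corollary 4** *Schemes that output $\sigma(\mathbf W^T\mathbf X)$ with probability one satisfy $\mathrm E\mu\ge(2-o(1))n$.*

## 5. Generalization Performance

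Now let $\mathbf W$ be a student that has learned from a teacher $\mathbf T$. We give the student an independent $\chi_n$-distributed length, which does not affect its decisions. Assume that the law of $(\mathbf W,\mathbf T)$ is invariant under simultaneous orthogonal transformations, and that $\mathbf W^T\mathbf T>0$ almost surely. The maximum-margin student of [10] satisfies both assumptions. The second holds because that student is a nonnegative combination of the training vectors multiplied by their labels.

The test input $\mathbf X$ is independent of $(\mathbf W,\mathbf T)$, and the scheme is built from $\mathbf W$ alone. Define

$$\epsilon_{\rm uc}\triangleq\mathrm P\big(\sigma(\mathbf W^T\mathbf X)\ne\sigma(\mathbf T^T\mathbf X)\big),\qquad\epsilon_{\rm c}\triangleq\mathrm P\big(Y\ne\sigma(\mathbf T^T\mathbf X)\big).$$

**Theorem 5** *Under these assumptions, let $n\ge4$ and $\delta\triangleq\mathrm P(Y\ne\sigma(\mathbf W^T\mathbf X))$. Then*

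$$\tfrac16(1-2\epsilon_{\rm uc})\,\delta^2\le\epsilon_{\rm c}-\epsilon_{\rm uc}\le\delta.\tag{6}$$

Suppose that $\epsilon_{\rm uc}$ stays bounded away from $1/2$. For $\epsilon<1/2$, the least possible excess generalization error is then $\exp(-\Theta(n^2))$ for linear schemes and $\exp(-n^{\Theta(1/\epsilon)})$ for general ones. For $\epsilon>1/2$, it is bounded away from zero.

We have not determined the exact coefficient in (2) for fixed $\epsilon$, the constant in $\Theta(1/\epsilon)$, or the behavior at $\epsilon=1/2$. The results concern a single neuron, and the neurons of a layer may share work. They also depend on the FLOP count of [10], in which a multiply-add counts as two operations.

## Appendix A. Proof of Theorem 1

In all appendices, $\delta$ is the probability that the scheme under discussion disagrees with $\sigma(\mathbf W^T\mathbf X)$. We write $G$ for a standard normal variable, $Q(t)\triangleq\mathrm P(G>t)$, and $o_P(1)$ for a term that tends to zero in probability. The letter $C$ denotes constants independent of $n$. The variable $Z\triangleq\mathbf W^T\mathbf X/\sqrt n$ has unit variance and converges in distribution to $G$.

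### A.1. Auxiliary results on the structure of a scheme

Fix $\mathbf W$ and a leaf. On the path to this leaf, evaluate in advance every step and comparison that involves only constants. Then delete the arithmetic steps on which no comparison depends. The *nodes* are the inputs that are still used and the results of the remaining steps. Each node is a rational function of $\mathbf x$.

The *fan-out* of a node is the number of times it serves as an operand, in a step or in a comparison. Every fan-out is at least one. We use the following counts:

- $\nu$ is the number of used inputs;
- $m_1$ is the number of arithmetic steps, of which $m_0$ have a constant operand;
- $m_2$ is the number of comparisons;
- $r$ is the sum over all nodes of the fan-out minus one.

Counting nonconstant operands in two ways gives $2m_1-m_0+m_2=\nu+m_1+r$. Hence

$$\mu\ge m_1+m_2=\nu+m_0+r.\tag{7}$$

A node is a *shared root* if its fan-out is at least two, and a *terminal root* if its only use is a comparison. Every other node is used exactly once, in an arithmetic step, and following these uses leads to a first root. A root and the nodes that lead to it form a *block*. A block is a tree, and it affects the rest of the computation only through its root.

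We designate as *loose* all unused inputs, together with one input from each block that has a terminal root and contains an input. Let $p$ be the number of loose inputs, and let

$$d\triangleq m_0+\#\{\text{blocks containing an input}\}+\#\{\text{unused inputs}\}.$$

There are at most $r$ shared roots, so $d\le m_0+r+p$. Since $\nu\ge n-p$, (7) gives

$$d\le\mu-n+2p.\tag{8}$$

We regard $p$ and $d$ as random variables, evaluated at the leaf reached by $\mathbf X$. We will also use the fact that a binary tree has at most $4^n$ leaves with $\mu\le2n$.

**Lemma 6** *If $\delta\le3^{-n}$, then $\mathrm P(\mu\le2n,\ p\ge\beta n)\to0$ for every $\beta\in(0,1)$.*

**Proof** Condition on $\mathbf W$, the leaf, and the inputs that are not loose at that leaf. Each comparison depends on at most one loose input. The loose inputs are therefore independent, and each is a standard Gaussian restricted to a set of some Gaussian measure $\alpha_i$.

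For a given leaf, the probability of reaching it with $\prod_i\alpha_i\le8^{-n}$ is at most $8^{-n}$. Summing over the leaves with $\mu\le2n$, we may assume that $\prod_i\alpha_i>8^{-n}$. Then fewer than $\beta n/3$ loose inputs have $\alpha_i<8^{-3/\beta}$. With probability tending to one, fewer than $\beta n/3$ weights have $|W_i|<\beta/4$. If $p\ge\beta n$, we can thus select $k\triangleq\lfloor\beta n/3\rfloor$ loose inputs with neither property.

The Gaussian density is at most one. For each selected input, the two conditional terciles of $W_iX_i$ are consequently at least $\gamma\triangleq\beta8^{-3/\beta}/12$ apart. By Hoeffding's inequality, at least $k/4$ selected terms lie in their top thirds, except with probability $e^{-k/72}$.

Lower by $2/3$ the quantile of every selected term that lies in its top third. This decreases $S\triangleq\mathbf W^T\mathbf X$ by at least $k\gamma/4$. For each of the at most $2^k$ possible sets of lowered terms, the map is injective and preserves conditional probability. The symmetric argument raises $S$. In conditional probabilities, we obtain

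$$\mathrm P(|S|<k\gamma/4)\le e^{-k/72}+2^k\min\{\mathrm P(S<0),\mathrm P(S>0)\}.$$

The minimum is at most the conditional error probability, because the leaf fixes the output. Averaging gives

$$\mathrm P(\mu\le2n,\ p\ge\beta n)\le\mathrm P(|S|\ge k\gamma/4)+2^n\delta+o(1).$$

The right side tends to zero since $\mathrm ES^2=n$. ∎

### A.2. Auxiliary results on close weights and early exit

Let $a_i=|W_i|$, and define the normalized gap of a pair $\{i,j\}$ by $\Delta_{ij}\triangleq n|a_i-a_j|/\sqrt\pi$.

**Lemma 7** *Fix $t>0$. The number of pairs with $\Delta_{ij}\le t$, divided by $n$, tends to $t$ in mean square. The expected number of these pairs that share an index with another such pair is at most $4\pi t^2n$. Moreover,*

$$\frac n2\sum_{\Delta_{ij}\le t}(a_i-a_j)^2=\frac{\pi t^3}6+o_P(1),\tag{9}$$

*and, uniformly over all sets $\mathcal P$ of at most $n$ pairs,*

$$\frac n2\sum_{\{i,j\}\in\mathcal P}(a_i-a_j)^2\ge\frac\pi6\Big(\frac{|\mathcal P|}n\Big)^3-o_P(1).\tag{10}$$

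**Proof** The density of $a_i$ is at most one, and its square integrates to $1/\sqrt\pi$. Hence $\mathrm P(\Delta_{12}\le t)\sim2t/n$ and $\mathrm P(\Delta_{12}\le t,\Delta_{13}\le t)\le4\pi t^2/n^2$. The second estimate gives the bound on overlapping pairs. Disjoint pairs are independent, so the count has mean $(t+o(1))n$ and variance $O(n)$.

By monotonicity in $t$, the $k$th smallest normalized gap is $k/n+o_P(1)$, uniformly for $k\le Cn$. Summing the squares gives (9) and (10). ∎

**Lemma 8** *Let $\|\mathbf w\|=1$, $\|\mathbf w-\mathbf w'\|\le\eta\le1/2$, and $\tau>0$. Suppose that $m$ arithmetic steps compute a value $V$ with $\mathrm P(|V-\mathbf w'^T\mathbf X|>\tau/2)\le\xi$. Output $\sigma(V)$ if $|V|\ge\tau$, and otherwise run the ordinary perceptron. Then*

$$\mathrm E\mu\le m+2+2n(3\tau+\xi),\qquad\delta\le2e^{-\tau^2/(8\eta^2)}+\xi.$$

**Proof** Outside an event of probability $\xi$, running the ordinary perceptron requires $|\mathbf w'^T\mathbf X|<3\tau/2$. This has probability at most $3\tau$, since $\|\mathbf w'\|\ge1/2$. Outside the same event, an error requires $|(\mathbf w-\mathbf w')^T\mathbf X|\ge\tau/2$. ∎

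### A.3. Proof of the theorem

For $L>0$, let $g_L(z)\triangleq(3z^2/(\pi L))^{1/3}$. Since $\mathrm E|G|^{2/3}=2^{1/3}\Gamma(5/6)/\sqrt\pi$, we have

$$\mathrm Eg_L(G)=2(\kappa/L)^{1/3}.\tag{11}$$

The first two steps prove the last inequality in (2). The other two give the constructions.

**Step-1:** We bound from below the variance that a linear scheme leaves unresolved. Fix a leaf. Within each block, cut every edge that enters a step with a constant operand. There are at most $m_0$ cuts.

The top node of each resulting part equals a signed sum of the inputs in that part, plus an affine function of the top nodes of earlier parts. By induction, every compared value is a function of these signed sums. Group the inputs by part, with each unused input in a group of its own. This gives $k\le\min\{d,n\}$ groups.

Let $\mathcal V$ be the span of the signed indicator vectors of the groups, and let $s$ be the distance from $\mathbf W$ to $\mathcal V$. Whether $\mathbf X$ reaches the leaf depends only on its projection onto $\mathcal V$. Thus

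$$\mathbf W^T\mathbf X=M+sG,\tag{12}$$

where $M$ is the contribution of that projection, and $G$ is independent of $\mathbf W$, the leaf, and $M$.

A group with magnitudes $b_1\le\dots\le b_m$ contributes to $s^2$ at least

$$\min_\lambda\sum_i(b_i-\lambda)^2=\frac1m\sum_{i<j}(b_j-b_i)^2\ge\sum_{l=1}^{m-1}\frac{l(m-l)}m(b_{l+1}-b_l)^2\ge\frac12\sum_{l=1}^{m-1}(b_{l+1}-b_l)^2.$$

The groups supply $n-k$ distinct pairs in total. By (10),

$$ns^2\ge\frac\pi6(1-k/n)^3-o_P(1).\tag{13}$$

**Step-2:** Suppose that, along a subsequence, linear schemes satisfy $\mathrm E\mu\le(1-\epsilon)2n$ and $\delta\le e^{-Ln^2}$. Fix $0<L'<L$, and put $\tau_n\triangleq n\sqrt{2L'}+\sqrt n$. By (12), the conditional error probability is at least $Q(\tau_n)$ whenever $|M|<\tau_ns$. Therefore

$$\mathrm P(|M|<\tau_ns)\le\delta/Q(\tau_n)\to0.$$

Also $|G|\le\sqrt n$ with probability tending to one. Hence, with probability tending to one, $|\mathbf W^T\mathbf X|\ge n\sqrt{2L'}\,s$, which means $ns^2\le Z^2/(2L')$. Now (13) gives $1-k/n\le g_{L'}(Z)+o_P(1)$.

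By (8), we have $2-\mu/n\le1-k/n+2p/n$. Lemma 6 then yields

$$\max\{2-\mu/n,0\}\le\min\{2,g_{L'}(Z)\}+o_P(1).$$

The left side is bounded, and its expectation is at least $2\epsilon$. By (11), $\epsilon\le(\kappa/L')^{1/3}$. Letting $L'\uparrow L$ gives $L\le\kappa/\epsilon^3$.

**Step-3:** We show that $c(\epsilon)>0$ is achievable for every $\epsilon<1/2$. Normalize the weight vector to unit length, and round its magnitudes down to multiples of $K^3n^{-3/2}$, where $K$ is a constant. The vector moves by at most $\eta=K^3/n$.

At most $n/K^2$ magnitudes exceed $K/\sqrt n$, and the others round to at most $n/K^2$ nonzero values. Add the $y_i$ that share a rounded value before multiplying by it. This computes the rounded field in at most $n+2n/K^2$ steps. For large $K$ and small $\tau$, Lemma 8 gives $\mathrm E\mu\le(1-\epsilon)2n$ and $\delta\le2\exp(-\tau^2n^2/(8K^6))$ for all large $n$.

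**Step-4:** We attain $\kappa$ as $\epsilon\to0$. Fix a large $L$. Define levels $z_\ell\triangleq\ell/L$ for $1\le\ell\le\lceil L\log L\rceil$. Let $t_\ell\triangleq g_L(z_\ell)$, and let $t_*$ be the largest $t_\ell$. Call a pair *matched* if $\Delta_{ij}\le t_*$ and it shares no index with another such pair.

If $\max_ia_i>\log n$, use the ordinary perceptron. Do the same if, at some $t_\ell$, the remainder in (9) exceeds a deterministic sequence that tends to zero sufficiently slowly. These exceptions have vanishing probability.

Otherwise, round each $a_i$ down to a multiple $\tilde a_i$ of $n^{-3/4}$, giving both members of a matched pair the smaller rounded value. Then $|a_i-\tilde a_i|\le2n^{-3/4}$ for large $n$. The scheme is as follows.

1. Form $y_i+y_j$ for each matched pair. Continue adding within equal rounded values, and compute $V=\sum_i\tilde a_iy_i$. The total cost is $n+o(n)$ FLOPs.
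2. Find the largest $\ell$ with $|V|\ge z_\ell\sqrt n$, using $O(1)$ comparisons.
3. Let $\mathcal P_\ell$ be the set of matched pairs with $\Delta_{ij}\le t_\ell$. Check that $|y_i+y_j|\le n^{1/8}$ for each pair in $\mathcal P_\ell$, and that $|x_i|\le n^{1/8}$ for every other input. This costs $n-|\mathcal P_\ell|$ FLOPs.
4. If $\ell$ exists and all checks pass, output $\sigma(V)$. Otherwise, run the ordinary perceptron.

When the checks pass,

$$\Big|\mathbf W^T\mathbf X-V-\frac12\sum_{\{i,j\}\in\mathcal P_\ell}(a_i-a_j)(y_i-y_j)\Big|\le n\cdot2n^{-3/4}\cdot n^{1/8}=o(\sqrt n).$$

For fixed $\mathbf W$ and $\ell$, the last term inside the absolute value is a centered Gaussian. By (9), its variance is at most $(z_\ell^2/(2L)+o(1))/n$. An error at level $\ell$ requires this term to have magnitude at least $(z_\ell-o(1))\sqrt n$. A union bound over the finitely many levels gives $\delta\le\exp(-(L-o(1))n^2)$.

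For the cost, note that $V/\sqrt n$ converges in distribution to $G$. The ordinary perceptron is run with probability at most $1/L+o(1)$. Let $t(G)$ be the value $t_\ell$ at the largest level with $z_\ell\le|G|$, or zero if there is no such level. Lemma 7 gives

$$\limsup_{n\to\infty}\mathrm E\mu/n\le2-\mathrm E\,t(G)+4\pi t_*^2+2/L.$$

As $L\to\infty$, dominated convergence and (11) give $\mathrm E\,t(G)\sim2(\kappa/L)^{1/3}$. The last two terms are $o(L^{-1/3})$. For any fixed $\zeta\in(0,1)$ and all sufficiently small $\epsilon$, the choice $L=(1-\zeta)\kappa/\epsilon^3$ therefore meets the budget. ∎

## Appendix B. Proof of Theorem 2

Let $\beta\triangleq\epsilon-1/2$, so that $\mathrm E\mu\le(1-2\beta)n$. By Markov's inequality, $\mu\le(1-\beta)n$ with probability at least $\beta$. On this event, (7) shows that at least $\beta n$ inputs are unused.

Write $\mathbf W^T\mathbf X=M+sG$, where now $sG$ is the contribution of the unused inputs. Again $G$ is independent of $\mathbf W$, the leaf, and $M$. With probability tending to one, at most $\beta n/2$ weights have magnitude below $\beta/4$. Then $s^2\ge\beta^3n/32$ on the event above.

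Since $\mathrm EM^2\le n$, we have $M^2\le2n/\beta$ except with probability $\beta/2$. Thus $|M|/s\le8/\beta^2$ with probability at least $\beta/2-o(1)$, and

$$\delta\ge(\beta/2-o(1))\,Q(8/\beta^2).\qquad∎$$

## Appendix C. Proof of Theorem 3

### C.1. Auxiliary results on gradients

Put $\Lambda\triangleq\log n$, $b\triangleq1/\epsilon-4/5$, and $\eta\triangleq n^{-b}$. We say that $(\mathbf W,\mathbf X)$ is *aligned* if the following holds at the leaf reached. For every block, with root $f$, there is a real $\lambda$ such that

$$|W_i-\lambda\,\partial_if(\mathbf X)|\le\eta\quad\text{for all inputs }i\text{ in the block}.\tag{14}$$

The next lemma shows that an accurate scheme must be aligned. The one after it shows that a cheap scheme cannot be.

**Lemma 9** *If $\delta\le\exp(-n^{4/\epsilon})$, then $\mathrm P(\mu\le2n,\ \text{not aligned})\to0$.*

**Proof** We map unaligned inputs to errors, losing a controlled amount of probability. At the cost of an event of vanishing probability, assume that

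$$\frac1{n\Lambda}\le|W_i|\le\Lambda\ \text{ and }\ |X_i|\le\Lambda\ \text{ for all }i,\qquad|\mathbf W^T\mathbf X|\le\sqrt n\Lambda.\tag{15}$$

Fix $\mathbf W$, and consider only leaves with $\mu\le2n$.

*Level sets.* Let $i\ne j$ be inputs of a block with root $f$. Each occurs once in the block, and the operands that come from outside the block depend on neither. By induction over the block, $f=F/D$, where the polynomials $F$ and $D$ have degree at most one in each of $x_i$ and $x_j$. Define

$$A\triangleq D\partial_iF-F\partial_iD,\qquad B\triangleq D\partial_jF-F\partial_jD,\qquad K\triangleq D\partial_i\partial_jF-F\partial_i\partial_jD.$$

Then $\partial_if=A/D^2$, $\partial_jf=B/D^2$, and $2K=\partial_jA+\partial_iB$. For $\mathbf x'=\mathbf x+u\mathbf e_i+v\mathbf e_j$, expansion gives

$$F(\mathbf x')D(\mathbf x)-F(\mathbf x)D(\mathbf x')=Au+Bv+Kuv,\tag{16}$$

with $A,B,K$ evaluated at $\mathbf x$. In the variable $x_j$, the degrees of $A,B,K$ are at most $2,0,1$, respectively. In $x_i$, the degree of $B$ is at most $2$.

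The inequality $|\partial_jA|>8^n|A|$ forces $x_j$ to lie within $2\cdot8^{-n}$ of one of at most two complex roots. It thus has probability $O(8^{-n})$, and so does $|\partial_iB|>8^n|B|$. There are at most $n^24^n$ choices of leaf and pair, so we may discard all these events. We also discard the null set on which a denominator vanishes, or on which a derivative $\partial_if$ that is not identically zero vanishes.

*Moving to the wrong side.* Suppose that $\mathbf x$ is not aligned. In each block, let $j$ maximize $|\partial_jf(\mathbf x)|$, and try $\lambda=W_j/\partial_jf(\mathbf x)$, or $\lambda=0$ if the maximum is zero. In some block, an input $i$ violates (14).

If $\partial_if(\mathbf x)=0$, then $f$ does not depend on $x_i$, and we set $\theta=\omega=0$. Otherwise $i\ne j$, and we set $\theta\triangleq A/B$ and

$$\omega\triangleq\frac KB=\frac12\Big(\theta\frac{\partial_jA}A+\frac{\partial_iB}B\Big).$$

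In both cases, $|\theta|\le1$, $|\omega|\le8^n$, and $|W_i-\theta W_j|>\eta$. Define

$$\Phi_u(\mathbf x)\triangleq\mathbf x+u\mathbf e_i-\frac{\theta u}{1+\omega u}\mathbf e_j.$$

By (16), this move preserves $f$. It therefore preserves every compared value, and hence the leaf, apart from a null set of images. It changes the local field by

$$u\Big(W_i-\frac{\theta W_j}{1+\omega u}\Big).\tag{17}$$

Let $u_1\triangleq4\sqrt n\Lambda/\eta$ and $u_2\triangleq36n\Lambda^3u_1/\eta$. We choose $u_*\in\{u_1,u_2\}$ as follows, and consider $u_*\le|u|\le3u_*$.

- If $|\omega|\le\eta/(12\Lambda u_1)$, take $u_*=u_1$. Then $|\omega u|\le\eta/(4\Lambda)$, and the parenthesis in (17) is within $\eta/2$ of $W_i-\theta W_j$.
- Otherwise, take $u_*=u_2$. Then $|\omega u|\ge3n\Lambda^2$, and the parenthesis is within $1/(2n\Lambda)\le|W_i|/2$ of $W_i$.

In either case, $|1+\omega u|\ge1/2$, the parenthesis has a fixed sign, and (17) has magnitude at least $2\sqrt n\Lambda$. By (15), there is a choice $u_0\in\{u_*,-u_*\}$ such that the label of the leaf is wrong at $\Phi_u(\mathbf x)$ for all three values $u=u_0,2u_0,3u_0$.

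*Probability of the images.* For a fixed leaf and fixed $i,j,u$, the map $\Phi_u$ is either a translation or has Jacobian determinant $R(u)/(1+\omega u)^2$, where

$$R(u)=(1+\omega u)^2-\frac{u\big[(B+Ku)\partial_jA-Au\,\partial_jK\big]}{B^2}.$$

This is a polynomial of degree at most two in $u$, with $R(0)=1$. Hence $3R(u_0)-3R(2u_0)+R(3u_0)=1$, and one of the three values of $u$ has $|R(u)|\ge1/7$. Choose that value. The Jacobian then has magnitude at least $e^{-Cn}$.

Partition the unaligned inputs according to the leaf and the chosen $i,j,u$. There are at most $12n^24^n$ classes. On each class, $\Phi_u$ is at most two-to-one. Indeed, the image determines every coordinate but $x_j$. That coordinate solves an equation of degree at most two, which is nontrivial because the Jacobian is nonzero.

Each coordinate moves by at most $6u_2$, and at most two coordinates move. So the Gaussian density decreases by a factor of at most $\exp(Cu_2^2)$. By change of variables, each class has probability at most $2\exp(Cn+Cu_2^2)$ times the error probability given $\mathbf W$. Summing over classes and averaging over $\mathbf W$ gives

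$$\mathrm P(\mu\le2n,\ \text{not aligned})\le\exp(Cu_2^2)\,\delta+o(1).$$

Finally, $u_2^2=O(n^{3+4b}\Lambda^8)=n^{4/\epsilon-1/5+o(1)}$, so the right side tends to zero. ∎

We use Milnor's theorem [12] in the following form. The common zero set in $\mathbb R^N$ of finitely many polynomials of degree at most three has at most $3\cdot5^{N-1}$ connected components.

**Lemma 10** *For every sufficiently small $\beta>0$,*

$$\mathrm P\big(\mu\le2(1-\epsilon+\beta)n,\ p\le\beta n,\ \text{aligned}\big)\to0.$$

**Proof** We fix $\mathbf X=\mathbf x$ and use the randomness of $\mathbf W$. We may assume that $\|\mathbf W\|_\infty\le\Lambda$. Let $\beta<\epsilon/2$ and $\mu_0\triangleq2(1-\epsilon+\beta)n$.

*Counting patterns.* The *pattern* of a leaf is its graph of nodes, with the operation types, input labels and compared nodes marked, and the constants left unspecified. Traverse the graph depth first, starting from the comparisons. Each of the $O(n)$ operands encountered is a constant, a new step of one of four types, a new input, or a node already visited.

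Only the last two kinds need an index, which has at most $3n$ possible values. By (7), they occur $\nu+r\le\mu_0$ times. There are thus at most $C^nn^{\mu_0}$ patterns. By (8), the patterns relevant to the lemma satisfy $n-d\ge2(\epsilon-2\beta)n$.

*The weights served by a pattern.* Let $\mathcal Y\subset\mathbb R^n$ consist of the vectors whose $i$th coordinate is $\lambda\,\partial_if(\mathbf x)$ for each used input $i$, and is arbitrary for each unused input. Here each block has its own real $\lambda$, and the constants range over all values that avoid division by zero at $\mathbf x$. Alignment places $\mathbf W$ within $\eta$ of $\mathcal Y$ in the maximum norm. By the definition of $d$, the set $\mathcal Y$ is a smooth image of an open subset of $\mathbb R^d$.

It is also a coordinate projection of a real algebraic set defined by equations of degree at most three in $O(n)$ unknowns. To see this, introduce unknowns for the constants, the node values, the reciprocals of denominators, and the unused coordinates. As in reverse differentiation [1], also introduce $\bar v=\lambda\,\partial f/\partial v$ for each node $v$ in the block of $f$.

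For example, a step $z=v_1/v_2$ gives the equations $\rho v_2=1$, $z=\rho v_1$, $\bar v_1=\rho\bar z$, and $\bar v_2=-\rho z\bar z$. The last two are imposed only for operands in the block of $z$. The other operations give equations of degree at most two. Projection does not increase the number of components. By Milnor's theorem, the intersection of $\mathcal Y$ with any affine subspace therefore has at most $C^n$ components.

*Covering $\mathcal Y$.* We use a standard grid argument; compare [17]. Every projection of $\mathcal Y$ onto $d+1$ coordinates has measure zero. We can therefore shift a cubic grid of mesh $\eta$ so that $\mathcal Y$ meets no grid flat of codimension greater than $d$.

For each closed grid cube in $[-3\Lambda,3\Lambda]^n$ that meets $\mathcal Y$, choose a minimal face that meets $\mathcal Y$, allowing the cube itself. The relative boundary of this face misses $\mathcal Y$. Its relative interior thus contains a whole component of the intersection of $\mathcal Y$ with the flat that it spans.

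There are at most $2^n(7\Lambda/\eta)^d$ relevant flats, and each face belongs to at most $2^n$ cubes. Hence at most $C^n(\Lambda/\eta)^d$ of the cubes meet $\mathcal Y$. Enlarge each to side $3\eta$. Since the Gaussian density is at most one, alignment with this pattern has probability at most $(C\Lambda)^n\eta^{n-d}$.

Summing over the patterns gives the bound

$$(C\Lambda)^n\,n^{2n[(1-\epsilon+\beta)-b(\epsilon-2\beta)]}=(C\Lambda)^n\,n^{2n[-\epsilon/5+(1+2b)\beta]}.$$

For small $\beta$, this tends to zero uniformly in $\mathbf x$. ∎

### C.2. Proof of the theorem

**Step-1:** We prove (4). Suppose that, along a subsequence, schemes satisfy $\mathrm E\mu\le(1-\epsilon)2n$ and $\delta\le\exp(-n^{4/\epsilon})$. Choose $\beta<\epsilon/2$ as in Lemma 10. By Markov's inequality, the event $\mu\le2(1-\epsilon+\beta)n$ has probability at least $\beta$. By Lemmas 6 and 9, all but $o(1)$ of this probability has $p\le\beta n$ and is aligned. This contradicts Lemma 10.

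**Step-2:** For (5), we first create exact relations among the weights. Normalize $\mathbf w$ to unit length, and set to zero every weight of magnitude below $n^{-h-1}$. The logarithms of the remaining magnitudes lie in an interval of length $(h+1)\log n$.

Fix a small $\beta>0$. As long as at least $\beta n$ of the remaining indices are unassigned, they have $\Omega(n^h)$ subsets of size $h$. By the pigeonhole principle, two different subsets have sums of logarithms within $O(n^{-h}\log n)$ of each other. Removing their common elements leaves disjoint sets $I,J$ with $1\le|I|=|J|\le h$.

Multiply one of these weights by a factor $1+O(n^{-h}\log n)$, so that the new magnitudes satisfy

$$\prod_{i\in I}a_i=\prod_{j\in J}a_j.\tag{18}$$

Assign $I\cup J$ to a group, and repeat. The groups are disjoint, so the final vector $\mathbf w'$ satisfies $\|\mathbf w-\mathbf w'\|=O(n^{-h}\log n)$. From now on, $a_i=|w'_i|$.

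**Step-3:** We evaluate $\mathbf w'^T\mathbf x$ approximately, saving one FLOP per group. Let $H\triangleq n^{2h+2}$ and $t_i\triangleq a_iy_i/H$. The computation maintains a value $z$ and a scale $\alpha$ that is known in advance. Initially $z=H$ and $\alpha=1$. Put $U\triangleq\alpha z/H$. Each input with a nonzero weight is processed by one of four moves.

| Move | New $z$ | New $\alpha$ | New $U$ | FLOPs |
|---|---|---|---|---|
| (a) | $(\alpha/a_i)z+y_i$ | $a_i$ | $U+t_i$ | 2 |
| (b) | $z\,(H/a_i+y_i)$ | $\alpha a_i/H$ | $U(1+t_i)$ | 2 |
| (c) | $z/(H/a_i-y_i)$ | $\alpha H/a_i$ | $U/(1-t_i)$ | 2 |
| (d), if $\alpha=a_i$ | $z+y_i$ | $a_i$ | $U+t_i$ | 1 |

Use (a) for the unassigned inputs. For a group, use (a) on one element of $I$, then (b) on the rest of $I$, and then (c) on all but one element of $J$. The powers of $H$ cancel. By (18), the scale now equals the magnitude of the last element of $J$, so (d) applies to it.

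Finally, compute $V=\alpha z-H=H(U-1)$. Each zeroed weight saves two FLOPs, and each group of at most $2h$ inputs saves one. The number of steps is therefore

$$m\le2n-\frac{(1-\beta)n}{2h}+2.\tag{19}$$

**Step-4:** We bound the nonlinear remainder. Let $S\triangleq\sum_i|t_i|$. For large $n$, we have $S\le2\|\mathbf x\|/H$. If $S\le1/4$, induction shows that each move changes $U$ by at most $2|t_i|$, so $|U-1|\le2S$ throughout. The change in $U$ then differs from $t_i$ by at most $4S|t_i|$. Summing over the moves gives

$$|V-\mathbf w'^T\mathbf x|\le4HS^2\le16\|\mathbf x\|^2/H.$$

When $\|\mathbf X\|^2\le n^{2h+1}$, the condition $S\le1/4$ holds and the remainder is at most $16/n$. The complementary event has probability at most $\xi\triangleq2^{n/2}\exp(-n^{2h+1}/4)$.

Apply Lemma 8 with a small constant $\tau$. By (19),

$$\frac{\mathrm E\mu}{2n}\le1-\frac{1-\beta}{4h}+3\tau+o(1).$$

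Since $\epsilon<1/(4h)$, this meets the budget for small $\beta$ and $\tau$. The error is at most $2\exp(-\Omega(n^{2h}/\log^2n))+\xi$, which proves (5). ∎

## Appendix D. Proof of Theorem 5

Let $\rho>0$ be the cosine of the angle between $\mathbf W$ and $\mathbf T$, and let $s\triangleq|\mathbf W^T\mathbf X|/(\|\mathbf W\|\|\mathbf X\|)$. By orthogonal invariance, $\rho$ is independent of $(\mathbf W,\mathbf X)$. Given all three, the component of $\mathbf T$ orthogonal to $\mathbf W$ has a uniform direction. Up to a null event, the teacher thus agrees with the student exactly when

$$\rho s+\sqrt{(1-\rho^2)(1-s^2)}\;U>0,$$

where $U$ is an independent copy of one coordinate of a uniform unit vector in $\mathbb R^{n-1}$.

Let $\psi(s)$ be the probability of agreement minus the probability of disagreement, given $(\mathbf W,\mathbf X)$. The event $\mathcal E\triangleq\{Y\ne\sigma(\mathbf W^T\mathbf X)\}$ is determined by $(\mathbf W,\mathbf X)$. Therefore

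$$\epsilon_{\rm c}-\epsilon_{\rm uc}=\mathrm E[\mathbf 1_{\mathcal E}\,\psi(s)]\le\delta.$$

For the lower bound, the symmetry of $U$ gives $\psi(s)\ge\mathrm P(|U|<\rho s\mid s)$. For $n\ge4$, the distribution function of $|U|$ is concave on $[0,\infty)$, and Chebyshev's inequality gives $\mathrm P(|U|<2/\sqrt n)\ge2/3$. Hence

$$\psi(s)\ge\tfrac13\,\mathrm E[\rho]\min\{1,\sqrt n\,s\}.$$

The density of $s$ is at most $\sqrt n$, so $\mathrm P(\sqrt n\,s\le t)\le t$. It follows that

$$\mathrm E\big[\mathbf 1_{\mathcal E}\min\{1,\sqrt n\,s\}\big]\ge\int_0^\delta(\delta-t)\,\mathrm dt=\frac{\delta^2}2.$$

Finally, $\epsilon_{\rm uc}=\mathrm E[\arccos\rho]/\pi$, and $\cos\phi\ge1-2\phi/\pi$ on $[0,\pi/2]$. Thus $\mathrm E\rho\ge1-2\epsilon_{\rm uc}$, and (6) follows. ∎
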